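# A Short Proof of Timescale Separation in Contracting Neural Networks

Claude

*Autonomous unpublished manuscript*

**A recurrent network can be trained by running its activity, an adjoint variable, and its weights simultaneously. Flynn (2015) proved that for contracting networks, a fixed ratio of timescales keeps the relative error of the gradient estimate small and drives the gradient to zero. We derive both conclusions from one scalar linear differential inequality, which compares the distance from equilibrium with the size of the true gradient. The proof is self-contained, applies in any norm, and gives an explicit timescale. It also shows that convergence holds from every initial state.**

## 1 Introduction

The networks considered here respond to an input by settling to an equilibrium, and training means lowering a loss evaluated at that equilibrium. In recurrent backpropagation (Almeida, 1987; Pineda, 1989), the gradient is read from the equilibrium of a second, adjoint system. When the weights move while both systems are still settling, they follow an inexact gradient. The error depends on how fast the weights move, and their motion depends in turn on the error.

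Flynn (2015, theorem 4) showed that this loop can be controlled when the network is contracting and the first and second derivatives of the dynamics and the loss are bounded. For a suitable fixed timescale and suitable initial conditions, the error stays below a fixed fraction $\alpha<1/2$ of the estimated gradient for all time. If the loss is also bounded below, the objective converges and its gradient tends to zero. We give a simpler proof of this theorem.

The original proof confines the adjoint variable to a ball. It then applies a theorem on hierarchies (Sontag, 2010) to show that the network and its adjoint are jointly contracting there, and it bounds the derivatives of the joint system. A barrier argument compares the velocity of that system with the estimated gradient, and a further inequality converts velocities to distances. Convergence comes from a theorem on perturbed gradient flows, proved by a flow estimate, a Taylor expansion, and a contradiction. The discrete-time analysis in Flynn (2020) also uses joint contraction and a comparison with the estimated gradient.

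We keep Flynn's idea of propagating a relative error bound, but compare with the *true* gradient. Its norm $G$ depends only on the weights, so the fast dynamics do not enter its derivative. If $R$ is a weighted distance of the fast variables from equilibrium, then one line of calculation gives

$$\frac{d}{dt}(R-\epsilon G)\le-\nu\,(R-\epsilon G).$$

This holds whatever the sign of $R-\epsilon G$, so we can simply integrate it. Moreover, trajectories are compared only with equilibria, at which the adjoint is automatically bounded. The invariant ball, joint contraction, and the evolution equations for velocities are therefore unnecessary. One expansion about equilibrium supplies the required properties of $R$, and convergence follows by expanding a square.

Several ingredients have precedents. Inequalities for the distance to a moving equilibrium are standard in contraction theory (Davydov, Centorrino, Gokhale, Russo, & Bullo, 2023). Expansion about the exact adjoint is used in bilevel optimization (Li, Gu, & Huang, 2022), and the weighting in $R$ is the one used for hierarchies by Sontag and Flynn. The displayed inequality is a cone condition, of a kind familiar from invariant manifold theory (Mallet-Paret & Sell, 1988).

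Another line of work treats related two-timescale flows by adding a tracking error to the objective to form a Lyapunov function (Hauswirth, Bolognani, Hug, & Dörfler, 2021; Chen, Sun, Xiao, & Yin, 2022; Lee, Kwon, & Kwon, 2026). This yields stationarity guarantees without a warm-up period. A decreasing sum does not bound the relative error at each instant, however, so that approach would need a second argument to recover Flynn's theorem. Here one inequality serves both purposes.

## 2 Optimization System

Let $\dot x=f(x,w)$ describe a network with state $x\in\mathbb R^n$ and weights $w\in\mathbb R^m$, and let $g(x)$ be the loss. The objective is $E(w)=g(x^*(w))$, where $x^*(w)$ is the equilibrium of the network. For a row vector $y$, put

$$q(x,y,w)=y\,D_xf(x,w)-D_xg(x),\qquad h(x,y,w)=y\,D_wf(x,w).$$

We identify $h$ with a vector in $\mathbb R^m$. The optimization system with timescale $\tau>0$ is

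$$\tau\dot x=f(x,w),\tag{2.1a}$$

$$\tau\dot y=q(x,y,w),\tag{2.1b}$$

$$\dot w=h(x,y,w).\tag{2.1c}$$

## 3 Stability Criteria

States are measured in an arbitrary norm $\|\cdot\|$, adjoint vectors in its dual $\|\cdot\|_*$, and weights in the Euclidean norm $|\cdot|$. Matrices carry the induced norms. The matrix measure is

$$\mu(A)=\lim_{s\to0^+}\frac{\|I+sA\|-1}{s}.$$

We assume that $f$ and $g$ are continuously differentiable and that there are constants $L\ge\beta>0$ with the following properties:

- **(A1)** The network is contracting: $\mu(D_xf)\le-\beta$ everywhere.
- **(A2)** The maps $D_wf$ and $D_xg$ are bounded by $L$. The maps $D_xf$, $D_wf$, and $D_xg$ are $L$-Lipschitz for the distance $\|x-x'\|+|w-w'|$.

Flynn assumes A1 and bounds on all first and second derivatives of $f$ and $g$. Those bounds imply A2 by the mean value inequality. We write $\kappa=L/\beta\ge1$.

Contraction is used through one standard estimate (cf. Desoer & Haneda, 1972). If $\mu(A)\le-\beta$, then $\|I+sA\|\le1-s\beta+o(s)$ as $s\to0^+$. Hence, for any vectors $e$ and $b$,

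$$\|e+s(Ae+b)\|\le\|e\|+s\left(-\beta\|e\|+\|b\|\right)+o(s).\tag{3.1}$$

The choice $b=-Ae$ gives $\beta\|e\|\le\|Ae\|$, so $A$ is invertible and

$$\|A^{-1}\|\le1/\beta.\tag{3.2}$$

Since $\|yM\|_*\le\|y\|_*\|M\|$, inequality 3.1 also holds for row vectors in the dual norm, with $A$ acting on the right.

These facts apply to $D_xf$. They also apply to its averages, because $\mu$ is a limit of convex functions and so is convex. Averaging along a segment gives

$$f(x,w)-f(x',w)=\bar A\,(x-x'),\qquad\mu(\bar A)\le-\beta.\tag{3.3}$$

The next statement collects the usual facts about equilibria. Its proof is in the appendix.

**Proposition 1.** *For each $w$, the equations $f=0$, $q=0$ have a unique solution $(x^*(w),y^*(w))$. The map $x^*$ is continuously differentiable and $\kappa$-Lipschitz, $\|y^*\|_*\le\kappa$, and*

$$h^*(w):=h(x^*(w),y^*(w),w)=-\nabla E(w).$$

## 4 Optimization Criteria

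The first conclusion we seek is Flynn's descent condition,

$$|h-h^*|\le\alpha|h|,\tag{4.1}$$

where $0<\alpha<1/2$. The second is convergence, for which it suffices to control the relative error up to a decaying term.

In this section and the next, $E$ may be any function with a $Q$-Lipschitz gradient, and $w(t)$ any continuously differentiable curve. Put $G(t)=|\nabla E(w(t))|$. This function is locally Lipschitz, and

$$|\dot G|\le Q|\dot w|.\tag{4.2}$$

Inequalities for derivatives of locally Lipschitz functions are understood to hold almost everywhere, which is enough to integrate them.

**Theorem 1.** *Suppose that $E$ is bounded below and that, for some $C\ge0$ and $\nu>0$,*

$$|\dot w+\nabla E(w)|\le\tfrac12G+Ce^{-\nu t}\qquad(t\ge0).$$

*Then $E(w(t))$ converges and $G(t)\to0$.*

**Proof.** Expanding the square gives

$$2\frac{d}{dt}E(w)=|\dot w+\nabla E|^2-|\dot w|^2-G^2\le2C^2e^{-2\nu t}-|\dot w|^2-\tfrac12G^2.$$

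As $E$ is bounded below, $|\dot w|^2$ and $G^2$ are integrable on $[0,\infty)$, and hence so is $G|\dot w|$. The derivatives of $E(w)$ and $G^2$ are bounded in absolute value by $G|\dot w|$ and $2QG|\dot w|$, so both functions converge. The limit of the integrable function $G^2$ must be zero. ∎

The last step is a familiar variant of Barbălat's lemma.

## 5 Timescale Selection

Suppose the gradient error is bounded by a quantity $R$ that decays on its own and is fed only by the motion of the weights. Since $G$ also changes only through that motion, fast enough decay prevents $R$ from overtaking $\epsilon G$.

**Theorem 2.** *Let $R$ be a locally Lipschitz function on $[0,T)$ such that, for constants $\lambda>0$ and $P\ge0$,*

$$|\dot w+\nabla E(w)|\le R,\qquad\dot R\le-\lambda R+P|\dot w|.\tag{5.1}$$

*Let $\epsilon>0$ and $\nu=\lambda/(1+\epsilon)$. If*

$$P+\epsilon Q\le\epsilon\nu,\tag{5.2}$$

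*then for $0\le t<T$,*

$$R(t)\le\epsilon G(t)+\big(R(0)-\epsilon G(0)\big)e^{-\nu t}.\tag{5.3}$$

**Proof.** Using inequality 4.2 and $|\dot w|\le G+R$, we obtain

$$\dot R-\epsilon\dot G\le-\lambda R+(P+\epsilon Q)|\dot w|\le-(1+\epsilon)\nu R+\epsilon\nu(G+R)=-\nu(R-\epsilon G).$$

Multiply by $e^{\nu t}$ and integrate. ∎

## 6 Application to the Optimization System

For system 2.1, define

$$R(x,y,w)=L\,(4\kappa^2\xi+\eta),\qquad\xi=\|x-x^*(w)\|,\quad\eta=\|y-y^*(w)\|_*,$$

and set

$$\lambda=\frac{\beta}{2\tau},\qquad P=8\kappa^3L,\qquad Q=6\kappa^3L.$$

**Proposition 2.** *Under A1 and A2, the following hold.*

*(a) $|h-h^*|\le R$ everywhere.*

*(b) $h^*$ is $Q$-Lipschitz, and $R$ is $P$-Lipschitz in $w$.*

*(c) If $w(t)$ is continuously differentiable and $x,y$ solve equations 2.1a and 2.1b, then $R$ is locally Lipschitz in $t$ and $\dot R\le-\lambda R+P|\dot w|$.*

**Proof.** We expand about the equilibrium belonging to an arbitrary weight vector $v$. Let $d=\|x-x^*(v)\|+|w-v|$. Since $q$ and $h$ are affine in $y$,

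$$q(x,y,w)=(y-y^*(v))\,D_xf(x,w)+b,\qquad\|b\|_*\le2\kappa Ld,\tag{6.1a}$$

$$h(x,y,w)-h^*(v)=(y-y^*(v))\,D_wf(x,w)+c,\qquad|c|\le\kappa Ld.\tag{6.1b}$$

Here $b$ and $c$ are the changes in $q$ and $h$ from $(x^*(v),y^*(v),v)$ to $(x,y^*(v),w)$. Their bounds follow from A2, $\|y^*(v)\|_*\le\kappa$, and $\kappa\ge1$.

(a) With $v=w$, equation 6.1b gives $|h-h^*|\le L\eta+\kappa L\xi\le R$.

(b) Take $(x,y)=(x^*(w),y^*(w))$, so that $q=0$ and $d\le2\kappa|w-v|$. Equations 6.1a and 3.2 give

$$\|y^*(w)-y^*(v)\|_*\le\|b\|_*/\beta\le4\kappa^3|w-v|.$$

By equation 6.1b, $h^*$ has Lipschitz constant at most $4\kappa^3L+2\kappa^2L\le Q$. The Lipschitz constant of $R$ in $w$ is at most $L(4\kappa^2\cdot\kappa+4\kappa^3)=P$.

(c) By part b, $R$ is Lipschitz in $(x,y,w)$, and hence locally Lipschitz in $t$. In time $\tau s$, the state moves to $(x+sf,\ y+sq,\ w+\tau s\dot w)+o(s)$. First move $x$ and $y$ with $w$ held fixed. Equations 3.3 and 6.1a, with $v=w$, read

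$$f=\bar A(x-x^*),\qquad q=(y-y^*)D_xf+b,\qquad\|b\|_*\le2\kappa^2\beta\xi.$$

By inequality 3.1, the resulting change in $R$ is at most

$$sL\left(-4\kappa^2\beta\xi-\beta\eta+2\kappa^2\beta\xi\right)+o(s)\le-\tfrac12s\beta R+o(s).$$

Moving $w$ adds at most $P\tau s|\dot w|$. Divide by $\tau s$ and let $s\to0^+$. ∎

We can now prove the main result, which contains theorem 4 of Flynn (2015).

**Theorem 3.** *Assume A1 and A2. Let $0<\alpha<1/2$ and*

$$0<\tau\le\frac{\alpha}{40\kappa^4}.$$

*Then every solution of system 2.1 exists for all $t\ge0$, and the following hold.*

*(a) If $R\le\frac23\alpha|h^*|$ at time zero, then the descent condition 4.1 holds for all $t\ge0$.*

*(b) If $g$ is bounded below, then from every initial state, $E(w(t))$ converges and $\nabla E(w(t))\to0$.*

**Proof.** The vector field is locally Lipschitz, so there is a unique solution on a maximal interval $[0,T)$. Propositions 1 and 2 show that $\nabla E$ is $Q$-Lipschitz and that condition 5.1 holds. Put $\epsilon=\frac23\alpha<\frac13$. Then

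$$P+\epsilon Q\le10\kappa^4\beta\le\frac{\alpha\beta}{4\tau}=\frac34\epsilon\lambda\le\epsilon\nu,$$

so theorem 2 gives inequality 5.3 on $[0,T)$.

Since $G=|h^*|\le\kappa L$, this inequality bounds $R$, and therefore also $|\dot w|\le G+R$. If $T$ were finite, $w$ would stay bounded, and by the definition of $R$ so would $x$ and $y$. Hence $T=\infty$.

In case a, inequality 5.3 gives $|h-h^*|\le\epsilon G\le\frac13G$ for all $t$. Thus $|h|\ge\frac23G$, and $|h-h^*|\le\frac23\alpha G\le\alpha|h|$.

In case b, inequality 5.3 gives the hypothesis of theorem 1 with $C=R(0)$. ∎

The initial condition in part a holds whenever $x$ and $y$ start at equilibrium. As in Flynn's treatment, it can also be reached by a warm-up and checked without knowing the equilibrium. The proof is in the appendix.

**Proposition 3.** *The initial condition in theorem 3a holds if*

$$6\kappa^3\|f\|+\kappa\|q\|_*\le\tfrac12\alpha|h|.\tag{6.2}$$

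*If $w$ is held fixed and $h^*(w)\ne0$, every solution of equations 2.1a and 2.1b satisfies this test after a finite time.*

Flynn's starting condition requires a norm of $(f,q)$ to be at most a sufficiently small multiple of a norm of $h$. By equivalence of norms, inequality 6.2 covers that condition once the multiple is small enough.

## 7 Neural Networks

We illustrate the timescale on the fixed feedback architecture considered by Flynn.

**Example 1.** Let $f(x,w)=-x+\tanh(Vx+w\rho)$, where the feedback matrix has $\|V\|_2<1$ and the input has $\|\rho\|_2\le1$. Use the 2-norm for $x$ and the Frobenius norm for $w$. Writing $S=\operatorname{diag}\tanh'(Vx+w\rho)$, we have

$$D_xf=-I+SV,\qquad(D_wf)N=SN\rho.$$

Since $|\tanh'|\le1$ and $|\tanh''|\le1$, the matrix $S$ has norm at most 1 and is 1-Lipschitz in $(x,w)$. For a target $a$, the loss $g(x)=(1+\|x-a\|_2^2)^{1/2}$ has gradient and Hessian of norm at most 1. Thus we may take $L=1$ and $\beta=1-\|V\|_2$, and theorem 3 applies whenever

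$$\tau\le\frac{\alpha}{40}\,(1-\|V\|_2)^4.$$

When the derivative bounds of a network differ widely, it is better to keep them separate, as Flynn does in his numerical recipe. The proof allows this. Write $L_xg$ for a bound on $D_xg$, $L_{x,w}f$ for a bound on $D^2_{x,w}f$, and so on. Put $Y=(L_xg)/\beta$ and $k=Y(L_{x^2}f)+L_{x^2}g$. The remainders in equation 6.1 then satisfy

$$\begin{aligned}\|b\|_*&\le k\|x-x^*(v)\|+Y(L_{x,w}f)|w-v|,\\ |c|&\le Y(L_{x,w}f)\|x-x^*(v)\|+Y(L_{w^2}f)|w-v|.\end{aligned}$$

Take $R=p_1\xi+p_2\eta$, with positive weights such that $\beta'=\beta-kp_2/p_1>0$, scaled so that $\max\{Y(L_{x,w}f)/p_1,\ (L_wf)/p_2\}=1$. The three steps of proposition 2 now give

$$\lambda=\frac{\beta'}{\tau},\qquad P=\frac{p_1(L_wf)+p_2Y(L_{x,w}f)}{\beta'},\qquad Q=P+Y(L_{w^2}f).$$

In this notation, Flynn's recipe is

$$\tau_F=\frac{\alpha(1-\alpha)\beta'}{P+\alpha(Q-P)}.$$

For $\epsilon=\frac23\alpha$, we have $P+\epsilon Q\le\frac43(P+\alpha(Q-P))$ and $(1+\epsilon)(1-\alpha)\le1$. Condition 5.2 therefore holds for all $\tau\le\tau_F/2$. Flynn's theorem asserts only the existence of a timescale, and this calculation shows that the shorter argument also recovers his numerical value to within a factor of two.

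## 8 Conclusion

The distance of the fast variables from equilibrium can grow, and the true gradient can shrink, only at rates proportional to the speed of the weights. That speed is in turn bounded by the sum of the two quantities. Together with contraction, these observations give a single linear inequality, from which both the descent condition and convergence follow. The argument also shows that the warm-up is needed only for the descent condition and that no bound on $D_xf$ is required.

## Appendix

**Proof of Proposition 1.** Fix $w$. Equations 3.2 and 3.3 give $\beta\|x-x'\|\le\|f(x,w)-f(x',w)\|$. Hence $f(\cdot,w)$ has at most one zero, and its norm tends to infinity with $\|x\|$ and so attains a minimum. At a minimizer $x$, inequality 3.1 gives

$$\|f\|\le\|f(x+sf,w)\|=\|f+s(D_xf)f\|+o(s)\le(1-s\beta)\|f\|+o(s),$$

which forces $f=0$.

By inequality 3.2, $D_xf$ has an inverse of norm at most $1/\beta$. The implicit function theorem shows that $x^*$ is continuously differentiable, with $D_wx^*=-(D_xf)^{-1}D_wf$. The equation $q=0$ has the unique solution $y^*=(D_xg)(D_xf)^{-1}$. Both expressions have norm at most $\kappa$. Finally, the chain rule gives $D_wE=(D_xg)(D_wx^*)=-y^*D_wf$. ∎

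**Proof of Proposition 3.** Equations 3.2, 3.3, and 6.1a give $\beta\xi\le\|f\|$ and

$$\beta\eta\le\|q\|_*+2\kappa L\xi\le\|q\|_*+2\kappa^2\|f\|.$$

Thus $R$ is at most the left side of inequality 6.2. When the test is satisfied,

$$R\le\tfrac12\alpha|h|\le\tfrac12\alpha(|h^*|+R)\le\tfrac12\alpha|h^*|+\tfrac14R,$$

and so $R\le\frac23\alpha|h^*|$.

With $w$ fixed, proposition 2c gives $R(t)\le R(0)e^{-\lambda t}$. The solution therefore exists for all time and tends to $(x^*,y^*)$. The left side of inequality 6.2 tends to zero, while the right side tends to $\frac12\alpha|h^*|>0$. ∎

## References

Almeida, L. B. (1987). A learning rule for asynchronous perceptrons with feedback in a combinatorial environment. In *Proceedings of the IEEE First International Conference on Neural Networks*. Piscataway, NJ: IEEE.

Chen, T., Sun, Y., Xiao, Q., & Yin, W. (2022). A single-timescale method for stochastic bilevel optimization. In *Proceedings of the International Conference on Artificial Intelligence and Statistics* (pp. 2466–2488). PMLR.

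Davydov, A., Centorrino, V., Gokhale, A., Russo, G., & Bullo, F. (2023). *Time-varying convex optimization: A contraction and equilibrium tracking approach*. arXiv:2305.15595.

Desoer, C., & Haneda, H. (1972). The measure of a matrix as a tool to analyze computer algorithms for circuit analysis. *IEEE Transactions on Circuit Theory*, *19*(5), 480–486.

Flynn, T. (2015). Timescale separation in recurrent neural networks. *Neural Computation*, *27*, 1321–1344.

Flynn, T. (2020). *A persistent adjoint method with dynamic time-scaling and an application to mass action kinetics*. arXiv:2005.00215.

Hauswirth, A., Bolognani, S., Hug, G., & Dörfler, F. (2021). Timescale separation in autonomous optimization. *IEEE Transactions on Automatic Control*, *66*(2), 611–624.

Lee, H., Kwon, J., & Kwon, D. (2026). *Continuous-time analysis for minimax and bilevel problems*. arXiv:2605.20898.

Li, J., Gu, B., & Huang, H. (2022). A fully single loop algorithm for bilevel optimization without Hessian inverse. In *Proceedings of the AAAI Conference on Artificial Intelligence*. arXiv:2112.04660.

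Mallet-Paret, J., & Sell, G. R. (1988). Inertial manifolds for reaction diffusion equations in higher space dimensions. *Journal of the American Mathematical Society*, *1*(4), 805–866.

Pineda, F. J. (1989). Recurrent backpropagation and the dynamical approach to adaptive neural computation. *Neural Computation*, *1*(2), 161–172.

Sontag, E. D. (2010). Contractive systems with inputs. In J. Willems, S. Hara, Y. Ohta, & H. Fujioka (Eds.), *Perspectives in mathematical system theory, control, and signal processing* (pp. 217–228). New York: Springer.
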